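# The sample complexity of the ERM algorithm with strongly mixing observations of a given order

Claude

*Autonomous unpublished manuscript*

**Abstract** Zou, Li and Xu (2009) bounded the generalization error of Empirical Risk Minimization (ERM) under the strong mixing rate $\exp(-ck^\beta)$, using an effective number of observations of order $n^{\beta/(\beta+1)}$. Their argument compares the past with one future observation at a time. We determine what is gained when the same rate is assumed between the past and any $m$ future observations. For $N$ hypotheses and losses in $[0,1]$, we find up to constant factors the sample complexity of ERM and that of the best algorithm selecting from the class, jointly in $N$, $m$, the accuracy $\varepsilon$ and the best risk. The results hold for large $N$, small $\varepsilon\ge1/N$ and all $m\le h/(\ln h\ln\ln h)$, where $h=\ln N$. ERM obeys three different laws, for $m=1$, $m\in\{2,3\}$ and $m\ge4$. The best algorithm obeys two, and it can need fewer observations than ERM by a power of $\ln N$. At fixed accuracy, the effective number of observations has exact order $(nm\ln n)^{\beta/(\beta+1)}$ for $2\le m\le n^\theta$, where $\theta<\min\{\beta,1/\beta\}$. The upper bounds also hold under full strong mixing. The lower bounds concern mixing of order $m$.

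**Keywords** Sample complexity · ERM principle · Relative uniform convergence · Strong mixing of finite order · Lower bounds

## 1 Introduction

For independent and identically distributed (i.i.d.) observations, the performance of ERM on a class of $N$ hypotheses is well understood. If the best risk is at most $r$, relative uniform convergence (Vapnik 1998) shows that order $(r+\varepsilon)\varepsilon^{-2}\ln N$ observations give excess risk $\varepsilon$. For dependent observations one asks how many more are needed, and whether ERM remains a good algorithm.

Modha and Masry (1996) proved a Bernstein inequality for sequences with strong mixing coefficients $O(\exp(-ck^\beta))$. In it the sample size $n$ is replaced by an effective number $n^{(\alpha)}$ of order $n^{\beta/(\beta+1)}$. Zou, Li and Xu (2009) obtained relative uniform convergence and generalization bounds for ERM with the same number. Merlevède, Peligrad and Rio (2009, 2011) proved much stronger inequalities for $\beta\le1$ by comparing the past with long stretches of the future. Hang and Steinwart (2014) turned Bernstein inequalities for mixing sequences into learning rates. Dedecker et al. (2026) derived maximal inequalities for finite classes, and a bracketing central limit theorem, under geometric strong mixing.

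A second line of work assumes only that the past is nearly independent of any $m$ future observations. Dedecker and Doukhan (2003) obtained moment and exponential inequalities with $m=1$; see also Rio (2017). Dedecker, Merlevède and Rio (2023) obtained a Fuk–Nagaev inequality, with a polynomial tail term, for $m=4$. The main theorem of Zou, Li and Xu also belongs to this line. Mixing enters its proof only through their Lemma 2, which follows by splitting off one observation at a time and so needs only $m=1$.

The order $m$ therefore measures how much more of the mixing assumption an argument uses than theirs. In this paper we determine how far their bounds for finite classes can be improved at each order, up to an order nearly linear in $\ln N$. The constants in our upper and lower bounds do not depend on $m$. The results consequently describe the passage from the exponent of Modha and Masry to that of Merlevède, Peligrad and Rio. They also show when ERM is optimal and how much it loses otherwise.

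Section 2 fixes the notation, and Sect. 3 states and discusses the results. The upper bounds are proved in Sect. 4 and the lower bounds in Sect. 5. Section 6 concludes.

## 2 Preliminaries

Let $\{z_t\}_{t\in\mathbb Z}$ be a stationary sequence and let $\mathcal F_t=\sigma(z_i,\ i\le t)$.

**Definition 1** The strong mixing coefficient of order $m$ is
$$\alpha_m(k)=\sup_{k\le t_1\le\dots\le t_m}\ \sup_{A\in\mathcal F_0,\ A'\in\sigma(z_{t_1},\dots,z_{t_m})}|P(A\cap A')-P(A)P(A')|.$$

**Assumption 1** (Exponential mixing of order $m$) *For given constants $\overline\alpha,c,\beta>0$,*
$$\alpha_m(k)\le\overline\alpha\exp(-ck^\beta),\qquad k\ge1.$$

*Remark 1* The usual strong mixing coefficient is $\sup_m\alpha_m(k)$. The hypothesis of Zou, Li and Xu is thus Assumption 1 for all $m$ at once. We call it *full mixing*.

Let $\mathcal H$ be a hypothesis space with a loss $\ell(f,z)\in[0,1]$. The expected and empirical risks are
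$$\mathcal E(f)=\mathrm E\,\ell(f,z_1),\qquad \mathcal E_n(f)=\frac1n\sum_{t=1}^n\ell(f,z_t).$$
Let $f_{\mathcal H}$ minimize $\mathcal E$ over $\mathcal H$. The *excess risk* of $f$ is $\mathcal E(f)-\mathcal E(f_{\mathcal H})$.

**Definition 2** An *$(N,m,r)$-problem* consists of a class with $|\mathcal H|\le N$, a loss, and a stationary sequence satisfying Assumption 1, such that $\mathcal E(f_{\mathcal H})\le r$. An *algorithm* is a possibly randomized rule that selects an element of $\mathcal H$ from $z_1,\dots,z_n$. It may know the class, the loss and all numerical parameters, but not the law of the sequence. ERM selects a minimizer of $\mathcal E_n$.

Unless stated otherwise, all constants depend only on $\overline\alpha,c,\beta$. This includes those implicit in $\lesssim$, $\gtrsim$ and $\asymp$.

## 3 Main results

For an accuracy $\varepsilon>0$ put
$$h=\ln N,\qquad K=\frac{h^{1/\beta}}m,\qquad s=r+\varepsilon,\qquad w=\Big(\ln\frac4s\Big)^{1/\beta}.$$
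Define $\Phi_{\rm erm}$ and $\Phi_{\rm opt}$ by the following table.

| Order | $\Phi_{\rm erm}$ | $\Phi_{\rm opt}$ |
|---|---|---|
| $m=1$ | $\dfrac{hKs}{\varepsilon^2}$ | $\dfrac{hsw}{\varepsilon^2}+\dfrac{hK}{\varepsilon}$ |
| $m=2,3$ | $\dfrac{hKs}{\varepsilon\ln(1+\varepsilon K/w)}$ | $\dfrac{hK}{\ln(1+\varepsilon^2K/(sw))}$ |
| $m\ge4$ | $\dfrac{hsw}{\varepsilon^2}+\dfrac{hKs}{\varepsilon\ln(1+sK/w)}$ | $\dfrac{hK}{\ln(1+\varepsilon^2K/(sw))}$ |

We work in the range
$$N\ge N_0,\qquad 1\le m\le\frac h{\ln h\,\ln\ln h},\qquad 0\le r\le1,\qquad \frac1N\le\varepsilon\le\varepsilon_0, \tag{1}$$
where $N_0$ is a sufficiently large constant and $\varepsilon_0\le1/4$ a sufficiently small one. In this range $1\le w\lesssim h^{1/\beta}$, and every entry of the table is $\gtrsim hsw/\varepsilon^2$.

**Theorem 1** *There is a constant $C_0$ such that the following hold in the range (1).*

(i) *Let $n\ge C_0\Phi_{\rm erm}$. In every $(N,m,r)$-problem, with probability at least $3/4$,*
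$$\mathcal E(f)-\mathcal E_n(f)\le\frac\varepsilon4\max\Big\{1,\frac{\mathcal E(f)}s\Big\}\quad\text{for all }f\in\mathcal H, \tag{2}$$
*and every empirical risk minimizer has excess risk at most $\varepsilon$.*

(ii) *Let $n\ge C_0\Phi_{\rm opt}$. There is an algorithm which, in every $(N,m,r)$-problem, has excess risk at most $\varepsilon$ with probability at least $3/4$.*

**Theorem 2** *There is a constant $c_0>0$ such that the following hold in the range (1).*

(i) *Let $n\le c_0\Phi_{\rm erm}$. For ERM with any tie-breaking rule, there is an $(N,m,r)$-problem in which its excess risk exceeds $\varepsilon$ with probability at least $3/4$.*

(ii) *Let $n\le c_0\Phi_{\rm opt}$. Then the same conclusion holds for every algorithm.*

At fixed accuracy, $n$ i.i.d. observations suffice for classes with $\ln N$ up to order $n$. Accordingly, let $n_{\rm eff}(n,m)$ be the largest $\ln N$ for which some algorithm attains excess risk at most $\varepsilon$, with probability at least $3/4$, in all $(N,m,r)$-problems.

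**Corollary 1** *Fix $r\in[0,1]$, $0<\varepsilon\le\varepsilon_0$ and $0<\theta<\min\{\beta,1/\beta\}$. For large $n$,*
$$n_{\rm eff}(n,1)\asymp n^{\frac\beta{\beta+1}},\qquad n_{\rm eff}(n,m)\asymp(nm\ln n)^{\frac\beta{\beta+1}}\quad(2\le m\le n^\theta).$$
*The constants may also depend on $r,\varepsilon,\theta$. The same formulas hold if only ERM is allowed.*

*Proof* Let $h$ be asymptotic to $t$ times the asserted value, with $t>0$ fixed. The restriction on $\theta$ gives (1) and $\ln K\asymp\ln n$ for large $n$. Hence $\Phi_{\rm erm}\asymp\Phi_{\rm opt}\asymp t^{1+1/\beta}n$. Apply Theorem 1 with $t$ small and Theorem 2 with $t$ large, and use monotonicity in $N$. □

*Remark 2* (i) Let the risks be of constant order. The inequality of Zou, Li and Xu, combined with a union bound, asks for $n\gtrsim(h/\varepsilon^2)^{1+1/\beta}$. Under the order-one condition that their proof uses, the exact requirement for ERM is $h^{1+1/\beta}/\varepsilon^2$. By Corollary 1, order $m=n^\theta$ raises the exponent $\beta/(\beta+1)$ to exactly $(1+\theta)\beta/(\beta+1)$.

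(ii) ERM is optimal up to constants when $r\lesssim\varepsilon$, and in particular when $r=0$. Otherwise it can be far from optimal. Fix $r>0$ and let $K\to\infty$. For $m=1$ and $\varepsilon=1/K$, the ratio $\Phi_{\rm erm}/\Phi_{\rm opt}$ has order $K$. For $m\ge2$ and $\varepsilon=K^{-1/2}$, it has order $\sqrt K/\ln K$.

(iii) The three rows for ERM are different. For $r=0$ and $\varepsilon=K^{-1/2}$, passing from $m=1$ to $m=2$ saves a factor of order $\sqrt K\ln K$. Passing from $m=2$ to $m=3$ saves at most a constant. For fixed $r>0$ and $\varepsilon=(\ln K)/K$, passing from $m=3$ to $m=4$ saves a factor of order $\ln K/\ln\ln K$.

*Remark 3* Under full mixing, Theorem 1 may be used with the largest $m$ allowed by (1). At fixed accuracy it then asks for order $h^{1/\beta}\ln\ln h$, $h\ln h$ or $h$ observations, according as $\beta<1$, $\beta=1$ or $\beta>1$. The inequalities of Merlevède et al. (2011, 2009) give $h^{1/\beta}$ and $h\ln h\ln\ln h$ in the first two cases. Thus fewer than $\ln N$ future observations already yield these bounds, up to a factor $\ln\ln h$.

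*Remark 4* For $m=1$ and $r$ of constant order, Theorem 1(i) also follows from the moment inequality of Dedecker and Doukhan (2003).

Our upper bounds use the Cantor-type blocks of Merlevède et al. (2009, 2011) and the averaging device of Hoeffding (1963). Replacing exponentials by polynomials is familiar from limited independence (Schmidt et al. 1995). The optimal algorithms are block versions of the median of means (Nemirovsky and Yudin 1983) and of variance penalization (Maurer and Pontil 2009). Stationary counterexamples with limited independence were constructed, for the central limit theorem, by Janson (1988) and by Bradley and Pruss (2009).

## 4 Proof of the upper bounds

Say that a random variable has *degree $d$ and weight $B$ on $I\subset\mathbb Z$* if it is a finite sum $\sum_iV_i$, where each $V_i$ is a function of at most $d$ of the $z_t$ with $t\in I$, and $\sum_i\|V_i\|_\infty\le B$. Under multiplication, degrees add and weights multiply. The classical covariance inequality, applied term by term, takes the following form.

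**Lemma 1** (Ibragimov 1962) *If $V$ has degree $m$ and weight $B$ on $[t+k,\infty)$, then*
$$\mathrm E\,|\mathrm E(V\mid\mathcal F_t)-\mathrm EV|\le4B\alpha_m(k).$$

For a function $g$ and an integer interval $I$, write $S_I(g)=\sum_{t\in I}(\mathrm Eg-g(z_t))$. The next estimates are of a standard kind (see Rio 2017).

**Lemma 2** *There is $C_1\ge1$ such that, if $0\le g\le1$ and $\mathrm Eg\le s$, then $\mathrm ES_I(g)^2\le C_1sw|I|$. If $m\ge3$, then also*
$$\mathrm ES_I(g)^4\lesssim(sw|I|)^2+sw^3|I|.$$

*Proof* The variables $X_t=\mathrm Eg-g(z_t)$ satisfy $|X_t|\le1$ and $\mathrm E|X_t|\le2s$. Consider a product of some of them, and a product of at most $m$ of them that begins $j$ steps after the first ends. Their covariance is at most $\gamma_j$ in absolute value, where
$$\gamma_0=4s,\qquad \gamma_j=4\min\{s,\overline\alpha e^{-cj^\beta}\}\quad(j\ge1).$$
Splitting the sums at a large multiple of $w$ gives $\sum_j\gamma_j\lesssim sw$ and $\sum_j(j+1)^2\gamma_j\lesssim sw^3$. The first claim follows.

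For four ordered indices with successive gaps $j_1,j_2,j_3$, cut at the largest gap. This bounds the absolute value of the mixed moment by $\gamma_{\max(j_1,j_2,j_3)}+\gamma_{j_1}\gamma_{j_3}$. Summing over the indices gives the second claim. □

The next lemma is the source of the gain in $m$. Intervals of length about $K=h^{1/\beta}/m$ behave like independent ones, as long as only a polynomial of bounded degree is evaluated on each.

**Lemma 3** *There is a constant $C_2$ with the following property in the range (1). Let $d\in\{1,2,4\}$ with $d\le m$, and let $L\ge C_2(2+K)$ be an integer. Put $B=N^3$ if $m=1$ and $B=L^{10}$ if $m\ge2$, and let $n\le hB$. Then there is a periodic family of disjoint intervals of length $L$, whose union has density at least $1/2$, for which the following holds.*

*Translate the family arbitrarily, intersect its members with $[1,n]$, and let $\mathcal I$ be any collection of the resulting nonempty intervals. For $i\le N$ and $I\in\mathcal I$, let $Q_{i,I}\ge0$ have degree $d$ and weight $B$ on $I$, with $\mathrm EQ_{i,I}\le1$. Then*
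$$\mathrm E\max_{i\le N}\Big(\sum_{I\in\mathcal I}\ln Q_{i,I}\Big)_+\le3h. \tag{3}$$

*Proof* For $x\ge1$, let $G(x)$ be the least positive integer $k$ with $4\overline\alpha e^{-ck^\beta}\le e^{-x}$. Then $G(x)\lesssim x^{1/\beta}$. Let $b=2^J$ be the largest power of two with $bd\le m$, so that $b>m/8$.

*Step 1: the family.* A block of level $0$ is an interval of length $L$. For $1\le j\le J$, a block of level $j$ consists of two blocks of level $j-1$ separated by
$$G_j=G\big((2^j+1)\ln B\big)$$
integers. Repeat a block of level $J$ periodically, with gaps of length
$$G_*=G\big(h+2\ln n+(b+2)\ln B\big).$$
Since $\ln n\le h+\ln B$, the number of uncovered integers per interval is
$$\frac{G_*}b+\sum_{j=1}^J2^{-j}G_j\lesssim K+D(\ln B)^{1/\beta},\qquad D=\sum_{j=0}^J2^{j(1/\beta-1)}. \tag{4}$$
For $m=1$ this is $\lesssim K$. For $m\ge2$ we claim that
$$D\lesssim\frac{2+K}{(\ln(2+K))^{1/\beta}}.$$

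- If $\beta>1$, then $D$ is bounded.
- If $\beta=1$, then $D\lesssim\ln h$, while $K\ge\ln h\ln\ln h$.
- If $\beta<1$, then $D\lesssim m^{1/\beta-1}=K(m/h)^{1/\beta}\le K/(\ln h)^{1/\beta}$, while $\ln(2+K)\lesssim\ln h$.

The claim follows in each case. Writing $L=t(2+K)$, we see that (4) is $\lesssim L(1+\ln t)^{1/\beta}/t$. It is therefore at most $L$ when $C_2$ is large, which gives the required density.

*Step 2: products within a block.* Fix $i$. Suppose that a block contains $e\ge1$ members of $\mathcal I$. We claim that the product of the corresponding $Q_{i,I}$ has mean at most $(1+1/B)^{e-1}$.

We use induction on the level $j$, the case $j=0$ being given. If only one half of the block contains members of $\mathcal I$, there is nothing to prove. Otherwise the products over the two halves each have degree at most $m$ and weight $B^{2^{j-1}}$. By Lemma 1, their covariance is at most $4B^{2^j}\alpha_m(G_j)\le1/B$. The claim follows from
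$$(1+1/B)^{e-2}+1/B\le(1+1/B)^{e-1}.$$

*Step 3: products of blocks.* Let $W_{i,1},W_{i,2},\dots$ be the products over the successive level-$J$ blocks that contain members of $\mathcal I$, and let $e_1,e_2,\dots$ be the numbers of those members. Let $\mathcal F^{(j)}$ be generated by all observations before the gap that precedes the $j$th of these blocks. Put
$$\Omega_{i,j}=\big\{\mathrm E(W_{i,j}\mid\mathcal F^{(j)})\le(1+1/B)^{e_j}\big\}.$$
By Step 2, Lemma 1 and Markov's inequality,
$$P(\Omega_{i,j}^c)\le4B^{b+1}\alpha_m(G_*)\le\frac1{Nn^2B}.$$
Hence $\Omega=\bigcap_{i,j}\Omega_{i,j}$ fails with probability at most $1/(nB)$. Successive conditioning gives
$$\mathrm E\prod_jW_{i,j}1_{\Omega_{i,j}}\le(1+1/B)^n\le N.$$
On $\Omega$, the maximum in (3) is at most $\ln(1+\sum_i\prod_jW_{i,j}1_{\Omega_{i,j}})$. It never exceeds $n\ln B$. By Jensen's inequality, its mean is at most $\ln(1+N^2)+1\le3h$. □

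*Proof of Theorem 1* Let $\mathcal G$ consist of the functions
$$g_f=\frac{\ell(f,\cdot)}{\max\{1,\mathcal E(f)/s\}},\qquad f\in\mathcal H.$$
They take values in $[0,1]$ and have mean at most $s$. We choose a large constant $C_3$, then a small $c_1\le1$, then $C_0$, and finally $\varepsilon_0$ and $N_0$.

*Step 1: polynomial majorants.* Let $L,B,n$ be as in Lemma 3, and let $\lambda>0$. Suppose that for each $g\in\mathcal G$ and each interval $I$ with $|I|\le L$ there is $P_{g,I}$, of degree $d$ and weight $B$ on $I$, such that
$$e^{\lambda S_I(g)}\le P_{g,I},\qquad \ln\mathrm EP_{g,I}\le\psi|I|.$$
Jensen's inequality gives $\mathrm EP_{g,I}\ge1$, so Lemma 3 applies to $P_{g,I}/\mathrm EP_{g,I}$. For every translate of the family,
$$\mathrm E\max_g\Big(\sum_IS_I(g)\Big)_+\le\frac{3h+\psi n}\lambda.$$
As the translate runs through one period, every integer is covered the same proportion of the time, and this proportion is at least $1/2$. Averaging gives
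$$\frac1n\mathrm E\max_{g\in\mathcal G}\big(S_{[1,n]}(g)\big)_+\le\frac{6h}{\lambda n}+\frac{2\psi}\lambda. \tag{5}$$

*Step 2: choice of the majorants.* In each case we arrange that
$$\psi/\lambda\le\varepsilon/128,\qquad h/(\lambda\varepsilon)\lesssim\Phi_{\rm erm}. \tag{6}$$

For $m=1$, take $L=\lceil C_3K\rceil$ and $\lambda=c_1\varepsilon/(sL)$. By convexity, $e^{\lambda S_I(g)}$ is at most
$$P_{g,I}=e^{\lambda|I|\mathrm Eg}\Big(1-\frac{1-e^{-\lambda L}}L\sum_{t\in I}g(z_t)\Big).$$
This has degree $1$ and weight $6$, and $\ln\mathrm EP_{g,I}\le\lambda^2Ls|I|/2$. Thus (6) holds.

For $m\ge2$, take $L=\lceil C_3\max\{K,w/\varepsilon\}\rceil$ and $\lambda=y/(sL)$, where $0<y\le\ln L$ is chosen below. Then $x=\lambda S_I(g)$ satisfies $x\le y$ and has weight $y/s\le L^2$. Taylor's formula gives
$$e^x\le1+x+e^yx^2,\qquad e^x\le1+x+x^2+e^yx^4.$$
Both majorants have weight $L^{10}$.

For $m=2,3$, use the first majorant with $y=\frac12\ln(1+c_1\varepsilon L/w)$. Lemma 2 and the inequality $ye^y\le e^{2y}-1$ give
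$$\psi/\lambda\le C_1ye^yw/L\le C_1c_1\varepsilon.$$
Moreover, $h/(\lambda\varepsilon)=hsL/(\varepsilon y)\asymp\Phi_{\rm erm}$. Here we used the elementary fact that
$$L\asymp\max\{K,t\}\quad\text{implies}\quad \frac L{\ln(1+L/t)}\asymp\frac K{\ln(1+K/t)}. \tag{7}$$

For $m\ge4$, put $R=sL/w\ge1$ and use the second majorant with
$$y=\min\Big\{\tfrac12\ln(1+R),\ c_1\varepsilon L/w\Big\}.$$
Lemma 2 gives $\psi\lesssim\lambda^2sw(1+y^2e^y/R)\lesssim\lambda^2sw$, so that $\psi/\lambda\lesssim c_1\varepsilon$ with a constant independent of $c_1$. Also,
$$\frac h{\lambda\varepsilon}\lesssim\frac{hsw}{\varepsilon^2}+\frac{hsL}{\varepsilon\ln(1+R)}\lesssim\Phi_{\rm erm},$$
as one sees by treating $K\ge w/\varepsilon$ and $K<w/\varepsilon$ separately. This proves (6).

*Step 3: ERM.* Let $n_0=\lceil C_0\Phi_{\rm erm}\rceil$ and $n_0\le n\le2n_0$. For $m=1$ we have $n\lesssim hKN^2$. For $m\ge2$ we have $n\lesssim hL^2$ and $L\ge1/\varepsilon_0$. In both cases $n\le hB$. By (6), the left side of (5) is therefore at most $\varepsilon/32$ when $C_0$ is large. This bound extends to all $n\ge n_0$ by cutting $[1,n]$ into intervals with lengths in $[n_0,2n_0]$.

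Markov's inequality now gives (2) with probability at least $7/8$. Since $n\gtrsim hsw/\varepsilon^2$, Lemma 2 gives $\mathcal E_n(f_{\mathcal H})\le\mathcal E(f_{\mathcal H})+\varepsilon/4$ with probability at least $7/8$.

The function $\mu\mapsto\mu-\frac\varepsilon4\max\{1,\mu/s\}$ is strictly increasing, and $\mathcal E(f_{\mathcal H})+\varepsilon\le s$. Hence, under (2), any $f$ with excess risk above $\varepsilon$ has $\mathcal E_n(f)>\mathcal E(f_{\mathcal H})+3\varepsilon/4$. On the intersection of the two events, such an $f$ does not minimize $\mathcal E_n$. This proves (i).

For (ii) we may discard observations, so let $n=\lceil C_0\Phi_{\rm opt}\rceil$. For the values of $L$ chosen below, $2L\le n\le hB$. By averaging, some translate of the family in Lemma 3 has $M\ge n/(4L)$ whole intervals in $[1,n]$. Let $Y_I(f)$ be the average loss of $f$ on such an interval $I$.

*Step 4: the optimal algorithm for $m\ge2$.* Take $L=\lceil C_3\max\{K,sw/\varepsilon^2\}\rceil$. Select the $f$ for which the lower median of the values $Y_I(f)$ is smallest. Apply Lemma 3 with $d=2$ to
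$$Q_{g,I}=\frac12\Big(1+\frac{S_I(g)^2}{C_1swL}\Big),\qquad g\in\mathcal G.$$
Suppose that the median of the interval averages of $g$ differs from $\mathrm Eg$ by more than $\varepsilon/4$. Then $|S_I(g)|>\varepsilon L/4$ for at least $M/2$ intervals. For large $C_3$ it follows that
$$\sum_I\ln Q_{g,I}\ge\frac M2\ln\Big(1+\frac{\varepsilon^2L}{16C_1sw}\Big)-M\ln2\ge\frac M4\ln\Big(1+\frac{\varepsilon^2L}{sw}\Big).$$
By (7), the right side is at least $12h$ when $C_0$ is large. By (3), with probability at least $3/4$ this happens for no $g\in\mathcal G$. Medians commute with positive scaling, so the comparison in Step 3 applies with medians in place of empirical risks.

*Step 5: the optimal algorithm for $m=1$.* Take $L=\lceil C_3\max\{K,sw/\varepsilon\}\rceil$. Let $\overline Y(f)$ be the average of the $Y_I(f)$, and put
$$V(f)=\frac1M\sum_I\big(Y_I(f)-\overline Y(f)\big)^2.$$
Select a minimizer $\hat f$ of $\overline Y+V$.

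Apply Lemma 3 to $Q_{f,I}=1+(\mathcal E(f)-Y_I(f))/2$. Suppose that $\Delta=\mathcal E(f)-\overline Y(f)\ge0$. Since $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$,
$$\frac1M\sum_I\ln Q_{f,I}\ge\frac\Delta2-\frac{\Delta^2+V(f)}4\ge\frac{\Delta-V(f)}4.$$
Thus $\mathrm E\max_f(\mathcal E(f)-\overline Y(f)-V(f))_+\le12h/M$. Lemma 2 gives $\mathrm EV(f_{\mathcal H})\le C_1sw/L$. Consequently
$$\mathrm E\,\mathcal E(\hat f)-\mathcal E(f_{\mathcal H})\le\frac{C_1sw}L+\frac{48hL}n\le\frac\varepsilon4,$$
because $hL/\varepsilon\asymp\Phi_{\rm opt}$. Markov's inequality completes the proof. □

## 5 Proof of the lower bounds

In our examples each bad hypothesis has a rare mode in which it can imitate the best hypothesis throughout the sample. No $m$ observations carry any information about this mode. We begin with two tools. The maximal correlation $\rho(\mathcal A,\mathcal B)$ of two $\sigma$-algebras is the supremum of the correlations between square-integrable variables measurable with respect to them.

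**Lemma 4** (Csáki and Fischer 1963) *If the $\sigma$-algebras $\mathcal A_j\vee\mathcal B_j$, $1\le j\le N$, are independent, then*
$$\rho\Big(\bigvee_j\mathcal A_j,\bigvee_j\mathcal B_j\Big)=\max_j\rho(\mathcal A_j,\mathcal B_j).$$

Write $\mathrm{Ber}(\pi)$ for the Bernoulli law with mean $\pi$. The next proof combines duality with hypercontractivity, in the manner of Austrin and Håstad (2011). The case $a=1$ was studied more precisely by Peled et al. (2011).

**Lemma 5** *Let $u\ge m$ and $0<a\le1$. There is a law $\nu$ on $\{0,1\}^u$ under which any $m$ coordinates are independent and fair, and such that*
$$\nu\ge\delta\,\mathrm{Ber}\Big(\frac{1-a}2\Big)^{\otimes u},\qquad \delta=e^{-3m/2}\max\{1,a^2u/m\}^{-m/2}.$$

*Proof* Identify a bit $x$ with the sign $1-2x$. Let $\mathrm E_a$ denote expectation for independent signs of mean $a$. A polynomial $Q$ of degree at most $m$ satisfies $\|Q\|_2\le e^m\|Q\|_1$ under the uniform law (O'Donnell 2014, Theorem 9.22). For $Q\ge0$, its Fourier expansion and the Cauchy–Schwarz inequality therefore give
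$$\mathrm E_aQ\le\|Q\|_2\Big(\sum_{j\le m}\frac{(a^2u)^j}{j!}\Big)^{1/2}\le\delta^{-1}\mathrm E_0Q.$$
So the functional $\mathrm E_0-\delta\mathrm E_a$ is nonnegative on nonnegative polynomials of degree at most $m$. By Farkas' lemma, it agrees on all polynomials of degree at most $m$ with a nonnegative measure on the cube. Adding $\delta\,\mathrm{Ber}((1-a)/2)^{\otimes u}$ to this measure gives $\nu$. □

We now construct the examples. Below, $o(1)$ refers to $N\to\infty$, uniformly in the other parameters. We may assume $s\le s_0$ for a small constant $s_0$. To see this, take $\varepsilon_0\le s_0/2$ and replace $r$ by $\min\{r,s_0/2\}$. This only shrinks the family of problems, and it changes the table by constant factors.

Let $\mathcal H=\{1,\dots,N\}$, $z_t\in\{0,1\}^N$ and $\ell(j,z)=z(j)$. The best hypothesis will be a hidden index $j^*$. Put
$$k=\Big\lfloor\tfrac12\big(h/(16c)\big)^{1/\beta}\Big\rfloor\asymp mK,\qquad p=N^{-1/4}.$$
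We use two settings of the parameters $q,v,\pi_0,\pi_1$.

**Setting A.** Take $q=v=1$, $\pi_0=r$ and $\pi_1=r+2\varepsilon$.

**Setting B.** Take
$$v=\Big\lfloor\tfrac12\big(\ln(1/s)/(16c)\big)^{1/\beta}\Big\rfloor,\qquad a=\frac{2\varepsilon}{r+2\varepsilon},\qquad \pi_0=\frac{1-a}2,\qquad \pi_1=\frac12.$$
By continuity, choose $q\le8s/v$ with $qv(1-q)^{v-1}=2r+4\varepsilon$.

In both settings $1\le v\le k$, since $1/N\le s\le s_0$. Put $n'=n+v-1$. Let $\nu$ be a law on $\{0,1\}^u$ under which any set of at most $m$ coordinates is independent with marginals $\mathrm{Ber}(\pi_1)$. The sequence is built from three independent sources of randomness.

1. *Visits.* Let $U=(U_t)$ be i.i.d. $\mathrm{Ber}(q)$. A visit starts at $t$ if $U_t=1$ and $U_{t-1}=\dots=U_{t-v+1}=0$. It occupies the times $t,\dots,t+v-1$. Visits are disjoint. Let $\kappa$ be the probability that a visit starts at a given time.

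2. *Cells.* Independently for each $j\ne j^*$, take a stationary renewal partition of $\mathbb Z$ into short intervals of length $1$ and long intervals of length $2n'k$, such that $0$ lies in a long interval with probability $p$. Each short interval is a cell. Each long interval is cut into cells of length $k$.

3. *Bits.* For $j\ne j^*$, list in order the visits that start in a given cell, and split them into consecutive groups of $u$. The last group may be incomplete. Each group receives an independent word with law $\nu$, whose coordinates are assigned to its visits in order. For $j^*$, each visit receives an independent $\mathrm{Ber}(\pi_0)$ bit.

Let $z_t(j)$ be the bit that index $j$ assigns to the visit covering $t$. If there is no such visit, let $z_t(j)=0$. The sequence is stationary, and in both settings
$$\mathcal E(j^*)=r,\qquad \mathcal E(j)=r+2\varepsilon\quad(j\ne j^*).$$
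An algorithm therefore has excess risk above $\varepsilon$ unless it finds $j^*$. In Setting A we have $\kappa=1$. In Setting B we have $\kappa\asymp s/w$ and $a\asymp\varepsilon/s$.

**Lemma 6** *The sequence satisfies Assumption 1.*

*Proof* Let $A\in\mathcal F_0$ and $A'\in\sigma(z_{t_1},\dots,z_{t_m})$, where all $t_i\ge\tau\ge1$. We have
$$\mathrm{Cov}(1_A,1_{A'})=\mathrm{Cov}\big(P(A\mid U),P(A'\mid U)\big)+\mathrm E\,\mathrm{Cov}(1_A,1_{A'}\mid U). \tag{8}$$

Consider the first term. The variable $P(A\mid U)$ depends only on $(U_t)_{t\le0}$. At most $m$ visits cover the times $t_i$. Given $U$ and the cells, their bits are independent with the prescribed marginals. Hence $P(A'\mid U)$ depends only on $(U_t)_{t\ge\tau-2v+2}$. The first term therefore vanishes if $\tau\ge2v-1$. Otherwise it is at most $2qv$ in absolute value, since replacing the $U_t$ with $t\le0$ by zeros changes $P(A'\mid U)$ with probability at most $2qv$.

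For the second term, note that a visit can cover both $0$ and some $t_i$ only if $\tau<v$, and then with probability at most $qv$. Condition on a value of $U$ for which this does not happen. The $N$ coordinate processes are then independent, and the past and future bits of $j^*$ are independent of each other.

Fix $j\ne j^*$. Let $\xi$ be a function of its past bits, and let $\eta$ be a centred function of its bits at the times $t_i$. The law of $\eta$ given the cells does not depend on the cells. Outside the event $F$ that $0$ lies in a long interval, $\xi$ and $\eta$ are independent given the cells. Hence
$$|\mathrm E\,\xi\eta|=|\mathrm E\,\xi\eta1_F|\le\|\xi\|_2\|\eta1_F\|_2=\sqrt p\,\|\xi\|_2\|\eta\|_2.$$
If $\tau\ge k+v$, the two sets of visits never share a cell, and $\mathrm E\,\xi\eta=0$. Lemma 4 and (8) now give
$$\alpha_m(\tau)\le3qv\,1_{\{\tau<2v-1\}}+e^{-h/8}\,1_{\{\tau<2k\}}.$$
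The first term is absent in Setting A. In Setting B we have $3qv\le24s$, while $e^{-c\tau^\beta}\ge s^{1/16}$ for $\tau\le2v$. Also $e^{-c\tau^\beta}\ge e^{-h/16}$ for $\tau\le2k$. Each term is thus at most $\frac12\overline\alpha e^{-c\tau^\beta}$ when $s_0$ is small and $N_0$ is large. □

The sample involves the $T$ visits that start in $[2-v,n]$. Their start indicators are pairwise either independent or mutually exclusive, so
$$\kappa n\le\mathrm ET=\kappa n'\le\kappa n+1,\qquad \mathrm{Var}\,T\le\mathrm ET. \tag{9}$$
Call $j\ne j^*$ *aligned* if one of its cells begins at $2-v$ and $[2-v,n]$ lies in one of its long intervals. This event is independent of $U$ and has probability at least $p/(2k)$. For an aligned index, at most $n/k+2$ cells meet $[2-v,n]$, and the grouping of the $T$ visits is determined by $U$.

**Lemma 7** *Suppose that $\nu\ge\delta\,\mathrm{Ber}(\pi_0)^{\otimes u}$ and*
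$$\Big(\frac{\kappa n'}u+\frac nk+2\Big)\ln\frac1\delta\le\frac h{32}. \tag{10}$$
*If $j^*$ is uniform on $\mathcal H$, then every algorithm finds it with probability at most $1/8+o(1)$.*

*Proof* An aligned index divides the $T$ visits into $\Gamma\le T/u+n/k+2$ groups. By (10) and Markov's inequality, $\delta^\Gamma\ge N^{-1/4}$ with probability at least $7/8$. Fix such a value of $U$ and reveal it to the algorithm.

The bit strings of the indices $j\ne j^*$ are i.i.d. Their common law dominates $\omega\,\mathrm{Ber}(\pi_0)^{\otimes T}$, where $\omega=N^{-1/2}/(2k)$. We may therefore generate them by marking each index independently with probability $\omega$. Marked strings are drawn from $\mathrm{Ber}(\pi_0)^{\otimes T}$, and the others from a fixed residual law.

Reveal also the set $A$ consisting of $j^*$ and the marked indices. Given $A$ and the data, $j^*$ is uniform on $A$, because the joint likelihood is the same for each of its possible values. The probability of finding it is at most
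$$\mathrm E|A|^{-1}=\frac{1-(1-\omega)^N}{N\omega}\le2kN^{-1/2}=o(1).\qquad\square$$

*Proof of Theorem 2* Steps 1 and 2 prove (ii). They bound the probability of success for a uniform $j^*$ by $1/4$, so the same bound holds for some fixed $j^*$. Steps 3 and 4 prove (i).

*Step 1: the variance term.* Use Setting B with $u=1$ and $\nu=\mathrm{Ber}(1/2)$, and reveal $U$. Compare the law of the data with the law in which all bits are fair. The Kullback–Leibler divergence is at most $a^2\mathrm ET$. By Fano's inequality, the probability of success is at most
$$\frac{a^2(\kappa n+1)+\ln2}h.$$
Since $a^2\kappa\asymp\varepsilon^2/(sw)$, this is at most $1/4$ when $n$ is at most a small multiple of $hsw/\varepsilon^2$.

*Step 2: the remaining part of $\Phi_{\rm opt}$.* For $m=1$, use Setting A with $u=k$ and $\delta=1-2\varepsilon/(1-r)$. Let $\nu$ be $\delta\,\mathrm{Ber}(r)^{\otimes k}$ plus an atom of mass $1-\delta$ at the all-one word. Its marginals are $\mathrm{Ber}(r+2\varepsilon)$, and $\ln(1/\delta)\lesssim\varepsilon$. Thus (10) holds when $n$ is at most a small multiple of $hK/\varepsilon$. Together with Step 1, this settles $m=1$.

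For $m\ge2$, put $x=\varepsilon^2K/(sw)$. If $x$ is below a large constant, then $\Phi_{\rm opt}\asymp hsw/\varepsilon^2$ and Step 1 applies. Otherwise use Setting B and define
$$u=\text{the largest power of two not exceeding }\kappa k/8. \tag{11}$$
Then $u/m\asymp sK/w\ge x$, so $u\ge m$. Also $a^2u/m\asymp x$. Lemma 5 supplies $\nu$ with $\ln(1/\delta)\lesssim m\ln(1+x)$. The left side of (10) is then
$$\lesssim(n/K)\ln(1+x)+m\ln h.$$
By (1), $m\ln h=o(h)$. Hence (10) holds when $n$ is at most a small multiple of $hK/\ln(1+x)$.

This proves (ii) with some constant $c_2$. In proving (i) we take $c_0$ much smaller than $c_2$, and we may assume that
$$c_2\Phi_{\rm opt}<n\le c_0\Phi_{\rm erm}.$$
The ratio $\Phi_{\rm erm}/\Phi_{\rm opt}$ is bounded when $s/\varepsilon$ is bounded. It is also bounded when $m\in\{2,3\}$ and $\varepsilon K/w$ is bounded, and when $m\ge4$ and $sK/w$ is bounded. We may therefore assume that $s/\varepsilon$, and the relevant one of the other two quantities, exceed any prescribed constant.

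*Step 3: ERM for $m=1$.* Use Setting A with $u=k$, and let $\nu$ repeat one $\mathrm{Ber}(r+2\varepsilon)$ bit $k$ times. We have $r\ge2\varepsilon$, $\varepsilon n/k\gtrsim h$ and $\varepsilon^2n/s\gtrsim h$. By Chebyshev's inequality, $\mathcal E_n(j^*)>r-\varepsilon$ with probability $1-o(1)$.

An aligned index uses $M=\lceil n/k\rceil$ independent bits. Let $F$ be the event that their sum is at most $\lceil(r-2\varepsilon)M\rceil$. On $F$, its empirical risk is at most $r-2\varepsilon+2k/n<r-\varepsilon$.

A binomial variable is at most the ceiling of its mean with probability at least $1/2$ (Kaas and Buhrman 1980). Thus $Q(F)\ge1/2$ for $Q=\mathrm{Ber}(r-2\varepsilon)^{\otimes M}$. For the true law $P$ of the bits,
$$Q(F)\ln\frac1{P(F)}-\ln2\le\mathrm{KL}(Q\,\|\,P)\le\frac{32M\varepsilon^2}s.$$
Hence $P(F)\ge N^{-1/4}$ when $c_0$ is small. Each index $j\ne j^*$ is aligned and satisfies $F$ with probability at least $N^{-1/2}/(2k)$, independently of the others. With probability $1-o(1)$ some index does so, and ERM fails.

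*Step 4: ERM for $m\ge2$.* Use Setting B with $u$ as in (11). We may assume that $a\le1/128$ and $u\ge\max\{m,4\}$, and for $m=2,3$ that $au\ge1$. From $n>c_2\Phi_{\rm opt}$ and (1) we get $a^2\kappa n\gtrsim h$ and $n\gtrsim k\ln\ln h$. In particular $n\ge2k$. By (9), with probability $1-o(1)$,
$$\kappa n/2\le T\le2\kappa n.$$
Fix such a value of $U$.

Weight each visit by the fraction of it that lies in $[1,n]$. Let $Z_j$ be the weighted sum of the signs $1-2\cdot\text{bit}$ assigned by index $j$. ERM maximizes $Z_j$. Chebyshev's inequality gives $Z_{j^*}\le2aT\le4a\kappa n$ with probability $1-o(1)$.

For an aligned index, call a group *whole* if it has $u$ visits and all of them lie inside $[1,n]$. Among the observed visits, each cell has at most one incomplete group, and at most two visits have weight below $1$. The number $M$ of whole groups thus satisfies
$$\frac nk\le\frac Tu-\frac nk-4\le M\le\frac Tu\le\frac{32n}k.$$
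Put $i=\lfloor4a\kappa n/u\rfloor+1$. Then $iu>4a\kappa n$ and $i\le64aM+1\le M$. Also, either $i=1$ or $i\le128aM$.

In both cases below, $\nu$ is invariant under complementing all bits. The total contribution to $Z_j$ of any fixed set of groups is then nonnegative with probability at least $1/2$.

For $m\ge4$, take the law of Lemma 5 with bias $1$ and average it with its complement. The all-zero word has a mass $\delta'$ with $\ln(1/\delta')\lesssim m\ln(1+sK/w)$. Require the first $i$ whole groups to be all-zero, and the other groups to have a nonnegative total. Then $Z_j>4a\kappa n$. The negative logarithm of the probability of this event is at most
$$i\ln\frac1{\delta'}+\ln2\lesssim\frac{\varepsilon n}{sK}\ln\Big(1+\frac{sK}w\Big)+m\ln h. \tag{12}$$

For $m=2,3$, index the coordinates by $\mathbb F_2^{\log_2u}$, and let $\nu$ be the law of a uniformly random affine function. Any three distinct points are affinely independent, so any three coordinates are independent and fair. The word is all-zero with probability $1/(2u)$. It is nonconstant, and then balanced, with probability $1-1/u$. Require exactly $i$ whole groups to be all-zero, the other whole groups to be balanced, and the remaining groups to have a nonnegative total. Again $Z_j>4a\kappa n$. This event has probability at least
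$$\frac12\binom Mi(2u)^{-i}\Big(1-\frac1u\Big)^M\ge\frac12\Big(\frac M{2ui}\Big)^ie^{-2M/u}.$$
By the two alternatives for $i$ and the bound $au\ge1$, the negative logarithm of this probability is
$$\lesssim aM\ln(1+au)+\ln u\lesssim\frac{\varepsilon n}{sK}\ln\Big(1+\frac{\varepsilon K}w\Big)+\ln h. \tag{13}$$

For $m\ge4$, our assumptions on $n$ force the second term of $\Phi_{\rm erm}$ to dominate the first. Hence (12) and (13) are both $O(c_0h)+o(h)$, and the probabilities in question are at least $N^{-1/4}$ when $c_0$ is small. Given $U$, each $j\ne j^*$ therefore has $Z_j>4a\kappa n$ with probability at least $N^{-1/2}/(2k)$, independently of the others. With probability $1-o(1)$ some index does so, and ERM fails. □

## 6 Conclusions

For finite classes and bounded losses, we have determined up to constants how many observations ERM needs under exponential mixing of order $m$, and how many the best selection rule needs, throughout the range (1). The answer identifies the limit of the one-observation argument of Zou, Li and Xu and the value of each further future observation. It also shows that ERM is optimal when the best risk is at most of the order of the accuracy. Otherwise simple block algorithms can be better by a power of $\ln N$.

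Our theorems do not cover orders above $h/(\ln h\ln\ln h)$, accuracies below $1/N$, or the dependence on the confidence level. The lower bounds are stated for algorithms that select from $\mathcal H$. For classification, it would be interesting to know whether aggregating hypotheses can reduce the term $hK/\varepsilon$ at order one when the best risk is small.
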